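\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\BFx}{\bm{x}}
\newcommand{\BFs}{\bm{s}}
\newcommand{\BFe}{\bm{e}}
\newcommand{\BFX}{\bm{X}}
\newcommand{\BFS}{\bm{S}}
\newcommand{\BFG}{\bm{G}}
\newcommand{\sfH}{\mathsf{H}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcO}{\mathcal{O}}
\newcommand{\mbE}{\mathbb{E}}
\newcommand{\mbP}{\mathbb{P}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\Fbar}{\bar{F}}
\newcommand{\Ebar}{\bar{E}}
\newcommand{\Rhat}{\hat{R}}
\newcommand{\Rtilde}{\widetilde{R}}
\newcommand{\sigmahat}{\hat{\sigma}}

\title{\bf A Short Proof of the Almost Sure Iteration Complexity of an Adaptive Sampling Trust-Region Method}
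\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ha and Shashaani (2023) bound the iteration complexity of ASTRO-DF with coordinate direct search by $\mcO(\epsilon^{-2})$ almost surely, with a deterministic constant. We give a short, self-contained proof. Its main step is that the ratio of the gradient norm to the trust-region radius stays bounded: when the ratio is large the iteration succeeds, and the success reduces it. The squared gradient norms therefore inherit summability from the squared radii. Almost sure convergence follows at once, and so does the complexity bound, with any positive constant. We also prove the accuracy of the adaptive estimates, and show that the sampling rule needs a safeguard if the noise variance can fade during the search.
\end{abstract}

\section{Introduction}\label{sec:intro}

The setting of this paper is the problem
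\[
\min_{\BFx\in\mbR^d} f(\BFx):=\mbE[F(\BFx,\xi)],
\]
in which $f$ is smooth, bounded below and possibly nonconvex. A solver sees no derivatives. It can only simulate $F$ at points of its choice and form the sample mean and variance
\[
\Fbar(\BFx,n)=\frac1n\sum_{j=1}^nF(\BFx,\xi_j),\qquad
\sigmahat^2(\BFx,n)=\frac1{n-1}\sum_{j=1}^n\bigl(F(\BFx,\xi_j)-\Fbar(\BFx,n)\bigr)^2 .
\]
ASTRO-DF \citep{shashaani2018} is a trust-region method for this problem that samples each point until the estimated standard error is small against the squared radius $\Delta_k^2$. \citet{ha2023} study a variant with a coordinate design and a direct search step. Let $T_\epsilon$ be the first $k$ at which its iterate $\BFX_k$ satisfies $\|\nabla f(\BFX_k)\|\le\epsilon$. Their main result, Theorem~4.9, states that
\begin{equation}\label{eq:target}
\mbP\{\epsilon^2T_\epsilon\le c_T+\epsilon^2K\}=1
\end{equation}
for a deterministic $c_T>0$ and a positive integer-valued random variable $K$.

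\paragraph{List of Contributions}
We derive \eqref{eq:target} from the statement
\begin{equation}\label{eq:summable}
\sum_{k=0}^\infty\|\nabla f(\BFX_k)\|^2<\infty\quad\text{almost surely},
\end{equation}
which is stronger and turns out to be easier to prove. Like earlier proofs, ours shows that the estimates are eventually accurate and that $\sum_k\Delta_k^2<\infty$. A two-case induction on $\|\nabla f(\BFX_k)\|/\Delta_k$ then gives \eqref{eq:summable}. This simplifies the analysis in three ways.
\begin{enumerate}
\item The tolerance $\epsilon$ enters only in the last step. We need no $\epsilon$-dependent lower bound on the radius before $T_\epsilon$, and no random threshold below which $\epsilon$ must lie.
\item Convergence needs no argument of its own. The original proof obtains $c_T$ from $\nabla f(\BFX_k)\to\bm 0$, which it establishes by a contradiction argument followed by a passage from $\liminf$ to $\lim$. Here convergence and complexity are both read off from \eqref{eq:summable}.
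\item No constants have to be tracked or balanced. Our $c_T$ bounds a tail of a convergent series, so the intermediate constants may depend on the sample path. One Taylor expansion then replaces the interpolation error bounds.
\end{enumerate}
We obtain \eqref{eq:target} for every $c_T>0$ and for all $\epsilon$ simultaneously. We do not use the original hypotheses of a Lipschitz Hessian, uniformly bounded model Hessians, or a bounded ratio of noise tails. The only probabilistic results we quote are Ville's inequality and the Borel--Cantelli lemma.

One hypothesis needs care. \citet{ha2023} describe the simulation errors as iid and independent of the past. We take this to include that their law is the same at every iteration, and we then prove the theorem for the algorithm exactly as they state it. If the law may change, \eqref{eq:target} is false without a further condition (Appendix~\ref{app:example}). Our proof covers that case too, provided that the variances stay away from zero or that the sampling rule has the variance floor used in later work.

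Section~\ref{sec:prelim} discusses related work and fixes notation, Section~\ref{sec:algorithm} states the algorithm, and Section~\ref{sec:analysis} contains the whole proof.

\section{Preliminaries}\label{sec:prelim}

\subsection{Literature Review}
We group earlier work by its method of proof and indicate what we borrow.

\paragraph{pathwise analyses:}
The closest proofs are those of \citet{ha2023}, \citet{ha2024} and, in random subspaces, \citet{shashaani2026}. They argue deterministically once the estimates have become accurate, and compare $\sum_k\Delta_k^2$ with an $\epsilon$-dependent lower bound on the radius. The last two state their bounds with a random constant, use a variance floor, and also bound the sample complexity, which we do not treat. \citet{shashaani2026} observe, as we will, that accurate estimates keep the diagonal model Hessian bounded.

\paragraph{supermartingale analyses:}
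When each iteration is accurate only with a fixed probability, \citet{blanchet2019} bound $\mbE[T_\epsilon]$ by a renewal-reward argument. \citet{dzahini2026} replace it with a direct count of small and large radii, and reach almost sure bounds through dyadic thresholds. From this line of work we take the potential $f(\BFX_k)+\nu\Delta_k^2$ \citep{larson2016,chen2018}. Handling an adaptive sample size with an exponential martingale is also known; see \citet{dzahini2026} and \citet{shashaani2026}.

\paragraph{gradient versus step size:}
The classical trust-region estimate bounds $\Delta_k$ below by a multiple of the \emph{smallest} gradient norm seen so far \citep{cartis2022,rieussec2026}. Our bound involves the \emph{current} gradient, and it has several relatives. For deterministic direct search, \citet[Theorem~3.1]{kungurtsev2022} use Lipschitz continuity to carry convergence of the gradient from unsuccessful iterations to successful ones. \citet{brilli2023} bound the gradient by the step sizes at every iteration of a derivative-free line search. \citet{felice2026} use an eventual bound of a criticality measure by the radius to prove convergence of a constrained ASTRO-DF. Finally, \citet{gratton2024} show that the tail of a telescoping sum improves deterministic $\mcO(\epsilon^{-2})$ bounds to $o(\epsilon^{-2})$. Our contribution is the route to \eqref{eq:target} through the induction in Theorem~\ref{thm:gradient}.

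\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\BFe^1,\dots,\BFe^d$ are the coordinate vectors. The symbols $\wedge$ and $\vee$ stand for minimum and maximum. Order notation refers to a fixed sample path. For $B_k>0$, we write $A_k=\mcO(B_k)$ if $\sup_k\|A_k\|/B_k<\infty$, and $A_k=o(B_k)$ if $\|A_k\|/B_k\to0$. The supremum may depend on the path.

\subsection{Definitions}

\begin{definition}[coordinate design and model]\label{def:model}
The design points at iteration $k$ are $\BFX_k^0=\BFX_k$, $\BFX_k^i=\BFX_k+\Delta_k\BFe^i$ and $\BFX_k^{i+d}=\BFX_k-\Delta_k\BFe^i$, for $i=1,\dots,d$. Estimates $\Fbar_k^0,\dots,\Fbar_k^{2d}$ at these points are interpolated by
$M_k(\BFX_k+\BFs)=\Fbar_k^0+\BFG_k^\intercal\BFs+\frac12\BFs^\intercal\sfH_k\BFs$,
where $\sfH_k$ is diagonal and
\begin{equation}\label{eq:differences}
[\BFG_k]_i=\frac{\Fbar_k^i-\Fbar_k^{i+d}}{2\Delta_k},\qquad
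[\sfH_k]_{ii}=\frac{\Fbar_k^i-2\Fbar_k^0+\Fbar_k^{i+d}}{\Delta_k^2}.
\end{equation}
\end{definition}

\begin{definition}[adaptive estimate]\label{def:estimate}
The estimate at a point $\BFX_k^i$ is $\Fbar_k^i=\Fbar(\BFX_k^i,N_k^i)$, where
\begin{equation}\label{eq:rule}
N_k^i=\min\biggl\{n\ge\lambda_k:\ \frac{\sigma_0\vee\sigmahat(\BFX_k^i,n)}{\sqrt n}\le\frac{\kappa\Delta_k^2}{\sqrt{\lambda_k}}\biggr\}.
\end{equation}
Its error is $\Ebar_k^i=\Fbar_k^i-f(\BFX_k^i)$, and $E_{k,j}^i$ denotes the $j$-th observation at $\BFX_k^i$ minus $f(\BFX_k^i)$.
\end{definition}

\section{ASTRO-DF with Coordinate Direct Search}\label{sec:algorithm}

With $\sigma_0=0$, Algorithm~\ref{alg:main} is the method of \citet{ha2023}. A positive $\sigma_0$ is the variance floor of \citet{ha2024}. We call an iteration \emph{successful} if one of the first two cases of the update applies, and \emph{unsuccessful} otherwise.

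\begin{algorithm}[htp]
\caption{ASTRO-DF with coordinate direct search}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\BFX_0\in\mbR^d$; constants $\Delta_0,\Delta_{\max},\mu,\theta,\kappa>0$, $\eta\in(0,1)$, $0<\gamma_2<1<\gamma_1$ and $\sigma_0\ge0$; a deterministic sequence $\lambda_k>1$.
\FOR{$k=0,1,2,\dots$}
\STATE \textit{Model:} Compute $\Fbar_k^0,\dots,\Fbar_k^{2d}$ and $M_k$ by Definitions~\ref{def:model} and~\ref{def:estimate}.
\STATE \textit{Step:} Find an approximate minimizer $\BFS_k$ of $M_k(\BFX_k+\BFs)$ over $\|\BFs\|\le\Delta_k$. Compute $\Fbar_k^{2d+1}$ at the candidate $\BFX_k^{2d+1}=\BFX_k+\BFS_k$ by Definition~\ref{def:estimate}.
\STATE \textit{Reductions:} Let $I_k$ minimize $\Fbar_k^i$ over $1\le i\le2d$, and put
\[
\Rhat_k=\Fbar_k^0-\Fbar_k^{I_k},\qquad \Rtilde_k=\Fbar_k^0-\Fbar_k^{2d+1},\qquad R_k=M_k(\BFX_k)-M_k(\BFX_k+\BFS_k).
\]
\STATE \textit{Update:}
\[
(\BFX_{k+1},\Delta_{k+1})=
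\begin{cases}
(\BFX_k^{I_k},\ \gamma_1\Delta_k\wedge\Delta_{\max})&\text{if }\Rhat_k>\Rtilde_k\vee\theta\Delta_k^2,\\
(\BFX_k+\BFS_k,\ \gamma_1\Delta_k\wedge\Delta_{\max})&\text{else if }\Rtilde_k\ge\eta R_k\text{ and }\mu\|\BFG_k\|\ge\Delta_k,\\
(\BFX_k,\ \gamma_2\Delta_k)&\text{otherwise.}
\end{cases}
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Consistency and Complexity Analysis}\label{sec:analysis}

Our assumptions are numbered like their counterparts in \citet{ha2023}.

\begin{assumption}[function]\label{as:function}
The function $f$ is bounded below, and $\nabla f$ exists and is $\kappa_{Lg}$-Lipschitz on an open set that contains all the trust regions.
\end{assumption}

\begin{assumption}[stochastic noise]\label{as:noise}
There are constants $\sigma,b,v>0$ with the following property. For each $k$ and each $i=0,\dots,2d+1$, the errors $\{E_{k,j}^i\}_{j\ge1}$ are martingale differences for a filtration $\{\mcF_{k,j}^i\}_{j\ge0}$ such that $\Delta_k$ is $\mcF_{k,0}^i$-measurable, and
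\begin{equation}\label{eq:moments}
\frac1n\sum_{j=1}^n\mbE\bigl[|E_{k,j}^i|^m\mid\mcF_{k,j-1}^i\bigr]\le\frac{m!}2\,b^{m-2}\sigma^2\qquad(n\ge1,\ m=2,3,\dots).
\end{equation}
If $\sigma_0=0$, then for each $(k,i)$ these errors either vanish identically or satisfy
\begin{equation}\label{eq:variance}
\mbE\bigl[(E_{k,j}^i)^2\mid\mcF_{k,j-1}^i\bigr]\ge v\qquad(j\ge1).
\end{equation}
\end{assumption}

Condition \eqref{eq:moments} is the original moment condition. The last requirement is automatic for iid errors that are independent of the past and whose law does not depend on $k$: take for $v$ the smallest nonzero value among the $2d+2$ variances, if there is one. The errors at different points need not be independent. By \eqref{eq:moments}, $\sigmahat^2(\BFX_k^i,n)$ has mean at most $2\sigma^2$. Hence $\sigmahat(\BFX_k^i,n)/\sqrt n\to0$ in probability, and every $N_k^i$ is almost surely finite.

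\begin{assumption}[model]\label{as:cauchy}
The steps achieve a fixed fraction $\kappa_{fcd}\in(0,1]$ of the Cauchy reduction:
\[
R_k\ge\frac{\kappa_{fcd}}2\|\BFG_k\|\biggl(\frac{\|\BFG_k\|}{\|\sfH_k\|}\wedge\Delta_k\biggr),
\]
where the quotient is read as $+\infty$ if $\sfH_k=0$.
\end{assumption}

\begin{assumption}[sample size]\label{as:lambda}
$\lambda_k/\log k\to\infty$ as $k\to\infty$.
\end{assumption}

\subsection{Useful Existing Results}
Besides the first Borel--Cantelli lemma, we use the maximal inequality for nonnegative martingales.

\begin{lemma}[\citealp{ville1939}]\label{lem:ville}
If $\{Z_n\}_{n\ge0}$ is a nonnegative martingale with $Z_0=1$, then $\mbP\{\sup_nZ_n\ge z\}\le1/z$ for every $z>0$.
\end{lemma}

\subsection{Model Quality}
The next theorem is the only probabilistic step.

\begin{theorem}\label{thm:error}
Let Assumptions~\ref{as:noise} and~\ref{as:lambda} hold. Then, almost surely, $\Ebar_k^i=o(\Delta_k^2)$ for $i=0,\dots,2d+1$.
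\end{theorem}

\begin{proof}
Fix $i$, drop it from the notation, and disregard those $k$ whose errors vanish identically. Let $Y_{k,j}$ be one of $E_{k,j}$, $-E_{k,j}$ or, if $\sigma_0=0$, $v-E_{k,j}^2$. For any constant $\beta\ge\sigma^2\vee6b^2\sigma^2$ and any $\mcF_{k,0}$-measurable $t\in[0,1/(2b)]$,
\begin{equation}\label{eq:mgf}
\sum_{j=1}^n\log\mbE\bigl[e^{tY_{k,j}}\mid\mcF_{k,j-1}\bigr]\le n\beta t^2 .
\end{equation}
Indeed, for $\pm E_{k,j}$ the exponential series, $\log x\le x-1$ and \eqref{eq:moments} bound the sum by $\frac12n\sigma^2t^2/(1-bt)$. For $v-E_{k,j}^2$, use $e^{-x}\le1-x+x^2/2$ for $x\ge0$; then \eqref{eq:variance} and \eqref{eq:moments} with $m=4$ bound the sum by $6nb^2\sigma^2t^2$.

Let $c>0$ be a constant, and let $U_k>0$ be $\mcF_{k,0}$-measurable and bounded by a constant independent of $k$. Take $t=U_k/(2\beta)$, with $\beta$ large enough that $t\le1/(2b)$, and consider the martingale
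\[
Z_n=\prod_{j=1}^n\frac{e^{tY_{k,j}}}{\mbE[e^{tY_{k,j}}\mid\mcF_{k,j-1}]}.
\]
If $\sum_{j\le n}Y_{k,j}\ge nU_k$ for some $n\ge c\lambda_k/U_k^2$, then \eqref{eq:mgf} gives $Z_n\ge e^{nU_k^2/(4\beta)}\ge e^{c\lambda_k/(4\beta)}$. By Lemma~\ref{lem:ville} this has probability at most $e^{-c\lambda_k/(4\beta)}$, which is summable in $k$ by Assumption~\ref{as:lambda}. So, almost surely, for all large $k$,
\begin{equation}\label{eq:uniform}
\frac1n\sum_{j=1}^nY_{k,j}<U_k\qquad\text{for every }n\ge c\lambda_k/U_k^2 .
\end{equation}

Write $\sigmahat_k$ for the sample standard deviation at $n=N_k$. If $\sigma_0=0$, apply \eqref{eq:uniform} with constant $U_k$ and $c=U_k^2$, which covers $n=N_k\ge\lambda_k$. The choices $U_k=v/2$ for $v-E_{k,j}^2$ and $U_k=\sqrt v/2$ for $\pm E_{k,j}$ show that eventually
\[
\sigmahat_k^2\ge\frac1{N_k}\sum_{j=1}^{N_k}E_{k,j}^2-(\Ebar_k)^2>\frac v2-\frac v4 .
\]
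Thus, whether or not $\sigma_0=0$, there is a deterministic $s>0$ with $\sigma_0\vee\sigmahat_k\ge s$ for all large $k$, and \eqref{eq:rule} gives $N_k\ge s^2\lambda_k/(\kappa^2\Delta_k^4)$. For $\delta>0$, apply \eqref{eq:uniform} to $\pm E_{k,j}$ with $U_k=\delta\Delta_k^2$ and $c=(s\delta/\kappa)^2$. It yields $|\Ebar_k|<\delta\Delta_k^2$ for all large $k$. Taking $\delta=1,\frac12,\frac13,\dots$ finishes the proof.
\end{proof}

All remaining arguments take place on one sample path on which the conclusion of Theorem~\ref{thm:error} holds.

\begin{lemma}\label{lem:model}
Let Assumptions~\ref{as:function}--\ref{as:lambda} hold. For almost every path there are $A,C\in(0,\infty)$ such that, for all large $k$,
\begin{enumerate}
\item[(i)] if iteration $k$ is successful, then $f(\BFX_k)-f(\BFX_{k+1})\ge A\Delta_k^2$;
\item[(ii)] if iteration $k$ is unsuccessful, then $\|\nabla f(\BFX_k)\|\le C\Delta_k$.
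\end{enumerate}
\end{lemma}

\begin{proof}
Every sampled point is within $\Delta_k$ of $\BFX_k$, so Assumption~\ref{as:function} and Theorem~\ref{thm:error} give
\[
\Fbar_k^i=f(\BFX_k)+\nabla f(\BFX_k)^\intercal(\BFX_k^i-\BFX_k)+\mcO(\Delta_k^2),\qquad i=0,\dots,2d+1.
\]
Substitution in \eqref{eq:differences} shows that $\BFG_k=\nabla f(\BFX_k)+\mcO(\Delta_k)$ and $\sfH_k=\mcO(1)$. Hence $R_k$ and $\Rtilde_k$ both equal $-\nabla f(\BFX_k)^\intercal\BFS_k+\mcO(\Delta_k^2)$. Since $\sfH_k$ is bounded, Assumption~\ref{as:cauchy} also provides a $B>0$ such that
\begin{equation}\label{eq:cauchy}
R_k\ge B\|\BFG_k\|\Delta_k\qquad\text{whenever }\mu\|\BFG_k\|\ge\Delta_k .
\end{equation}

(i) The estimated reduction at the accepted point is either $\Rhat_k>\theta\Delta_k^2$ or, by \eqref{eq:cauchy}, $\Rtilde_k\ge\eta R_k\ge(\eta B/\mu)\Delta_k^2$. The true reduction differs from it by $o(\Delta_k^2)$, so we may take $A=\frac12\min\{\theta,\eta B/\mu\}$.

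(ii) Either $\mu\|\BFG_k\|<\Delta_k$, or else \eqref{eq:cauchy} applies and $\Rtilde_k<\eta R_k$. In the second case
\[
(1-\eta)B\|\BFG_k\|\Delta_k\le(1-\eta)R_k<R_k-\Rtilde_k=\mcO(\Delta_k^2).
\]
So $\BFG_k=\mcO(\Delta_k)$ along the unsuccessful iterations, and the same follows for $\nabla f(\BFX_k)$.
\end{proof}

\subsection{Convergence}

\begin{theorem}\label{thm:radius}
Let Assumptions~\ref{as:function}--\ref{as:lambda} hold. Then $\sum_k\Delta_k^2<\infty$ almost surely.
\end{theorem}

\begin{proof}
Put $\nu=A/(\gamma_1^2-\gamma_2^2)$ and $V_k=f(\BFX_k)+\nu\Delta_k^2$. For all large $k$,
\[
V_k-V_{k+1}\ge\nu(1-\gamma_2^2)\Delta_k^2 .
\]
This is an equality at an unsuccessful iteration. At a successful one it follows from Lemma~\ref{lem:model}(i), because $A-\nu(\gamma_1^2-1)=\nu(1-\gamma_2^2)$. Since $V_k$ is bounded below, summing over $k$ proves the claim.
\end{proof}

The next theorem transfers this summability to the gradients.

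\begin{theorem}\label{thm:gradient}
Let Assumptions~\ref{as:function}--\ref{as:lambda} hold. Then, almost surely, $\nabla f(\BFX_k)=\mcO(\Delta_k)$. Consequently $\sum_k\|\nabla f(\BFX_k)\|^2<\infty$ and $\|\nabla f(\BFX_k)\|\to0$.
\end{theorem}

\begin{proof}
Let $Q_k=\|\nabla f(\BFX_k)\|/\Delta_k$. Since $\Delta_k\to0$, there is a $k_0$ from which on Lemma~\ref{lem:model} applies and $\gamma_1\Delta_k\le\Delta_{\max}$. Let $k\ge k_0$. An unsuccessful iteration leaves the gradient unchanged and has $Q_k\le C$. A successful one changes the gradient by at most $\kappa_{Lg}\Delta_k$ and multiplies the radius by $\gamma_1$. Therefore
\[
Q_{k+1}\le
\begin{cases}
C/\gamma_2&\text{if iteration $k$ is unsuccessful},\\
(Q_k+\kappa_{Lg})/\gamma_1&\text{if iteration $k$ is successful}.
\end{cases}
\]
By induction, $Q_k\le\max\{Q_{k_0},\,C/\gamma_2,\,\kappa_{Lg}/(\gamma_1-1)\}$ for all $k\ge k_0$. The other assertions now follow from Theorem~\ref{thm:radius}.
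\end{proof}

\subsection{Complexity}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:function}--\ref{as:lambda} hold, and fix any $c_T>0$. There is a positive integer-valued random variable $K$ such that
\[
\mbP\{\epsilon^2T_\epsilon\le c_T+\epsilon^2K\ \text{ for all }\epsilon>0\}=1 .
\]
In particular, $\epsilon^2T_\epsilon\to0$ almost surely as $\epsilon\to0$.
\end{theorem}

\begin{proof}
Let $K$ be the least positive integer with $\sum_{k\ge K}\|\nabla f(\BFX_k)\|^2\le c_T$. It exists almost surely by Theorem~\ref{thm:gradient}. Every $k<T_\epsilon$ has $\|\nabla f(\BFX_k)\|>\epsilon$, so
\[
\epsilon^2(T_\epsilon-K)\le\sum_{K\le k<T_\epsilon}\|\nabla f(\BFX_k)\|^2\le c_T .
\]
For the last assertion, let $\epsilon\to0$ and then take $c_T=1,\frac12,\frac13,\dots$.
\end{proof}

\begin{remark}
The results persist if the incumbent keeps its earlier observations and extends them until $n\ge\lambda_k$ and the inequality in \eqref{eq:rule} hold. Assumption~\ref{as:noise} is then imposed on each error sequence at the iteration where it starts. At most $(2d+2)(k+1)$ sequences have started by iteration $k$. Moreover, $\Delta_k$ has at most $2(k+1)^2$ possible values, since it equals $\gamma_1^p\gamma_2^q$ times $\Delta_0$ or $\Delta_{\max}$ with $0\le p,q\le k$. A union bound gives \eqref{eq:uniform} for all these sequences and values at once, because $\sum_kk^3e^{-c\lambda_k/(4\beta)}<\infty$. The rest of the proof is unchanged.
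\end{remark}

\section{Conclusion and Future Work}
Almost sure convergence and almost sure iteration complexity of ASTRO-DF with coordinate direct search both follow from the square-summability of its gradients. Theorems~\ref{thm:radius}--\ref{thm:main} use only Assumption~\ref{as:function}, the two conclusions of Lemma~\ref{lem:model} and the form of the update, so they apply to other methods with those properties. As in the original theorem, nothing is asserted about the moments of $K$. It would be interesting to know whether the recursion for $Q_k$ also shortens the proofs of bounds in expectation and of sample complexity bounds.

\appendix
\section{Fading Variance without a Floor}\label{app:example}

This appendix is not used in the proof. It shows that \eqref{eq:variance} cannot simply be deleted when $\sigma_0=0$ and the law of the errors may change with $k$.

\begin{theorem}
Let $d=1$, $f(x)=\sin x$, $X_0=0$, $\Delta_0\le1$, $\sigma_0=0$ and $\lambda_k=k+2$. There are errors $E_{k,j}^i$ that are centered, bounded by $1$, iid in $j$ and independent of earlier iterations, for which $\|\sfH_k\|\le1$ for all $k$ and yet $\mbP\{T_\epsilon=\infty\}>0$ for every $\epsilon\in(0,1)$.
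\end{theorem}

\begin{proof}
Put $p_k=\sin(\gamma_2^k\Delta_0)\in(0,1)$, and let $W_{k,j}$ be independent Bernoulli variables with means $p_k$. Let the errors at $X_k\pm\Delta_k$ be $\pm(W_{k,j}-p_k)$, and let those at the incumbent and the candidate be zero. The two noisy points have equal sample variances and hence equal sample sizes. Their errors therefore cancel in the second difference in \eqref{eq:differences}, which gives $\|\sfH_k\|\le\sup|f''|=1$.

Since $\sum_k\lambda_kp_k<\infty$, the event that $W_{k,j}=0$ for all $k$ and all $j\le\lambda_k$ has probability $\prod_k(1-p_k)^{\lambda_k}>0$. On this event, suppose that $X_k=0$ and $\Delta_k=\gamma_2^k\Delta_0$. The first $\lambda_k$ observations at each design point are then zero, so sampling stops there and $\Rhat_k=\|\BFG_k\|=0$. The iteration is unsuccessful. By induction $X_k=0$ for all $k$, although $f'(0)=1$.
\end{proof}

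The same stall occurs when the law depends on the point instead of on $k$. Take $F(x,\xi)=\operatorname{sgn}(\sin x)\,\mathbf 1\{\xi\le|\sin x|\}$ with independent replications of $\xi$, uniform on $(0,1)$. Then $\mbE[F(x,\xi)]=\sin x$, and with probability $\prod_k(1-p_k)^{2\lambda_k}>0$ every observation at every design point is zero.

\end{document}
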